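# Adaptive Multi-step Gradient Methods with Line Search for Nonconvex Optimization: Improved Complexity under Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Shao proved an $O(\epsilon^{-2})$ bound for adaptive multi-step inertial methods on smooth and composite nonconvex problems. We improve the exponent when the smooth part has a Lipschitz Hessian with bounded Schatten $q$-norm, for any $q>0$. For smooth objectives, an inertial method reaches an $\epsilon$-stationary point with $O(\epsilon^{-3/2-q/(4q+6)})$ gradient evaluations. For composite objectives, a proximal method needs $O(\epsilon^{-3/2-q/(2q+4)})$ evaluations. For the nuclear norm, the two exponents are $8/5$ and $5/3$. Both methods are deterministic and need no spectral information, and these bounds contain neither the dimension nor logarithmic factors. The proximal method keeps the $O(\epsilon^{-2})$ guarantee when only the gradient is Lipschitz. Finally, we prove that the composite bound is optimal among deterministic first-order methods, even if the nonsmooth term is completely known.

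**Keywords:** Nonconvex optimization, Multi-step method, Proximal gradient method, Line search, Complexity analysis

## 1 Introduction

Many models in statistics and machine learning combine a smooth nonconvex loss with a simple regularizer or constraint. Evaluating the loss requires a pass over the data, whereas the regularizer is cheap to handle. We consider the problem

$$\min_{x\in\mathbb R^m}F(x):=f(x)+h(x),\tag{1}$$

and count *oracle calls*, each of which returns $f(x)$ and $\nabla f(x)$.

Wang and Shao [17] combine multi-step inertia, a scalar curvature estimate and a line search. When $\nabla f$ is Lipschitz, their Theorems 3.1 and 4.1 give $O(\epsilon^{-2})$ complexity for smooth and composite problems, respectively. Under this assumption alone the exponent is optimal [4], so a better exponent must come from further structure.

When $h=0$, a Lipschitz Hessian gives the bound $O(\epsilon^{-7/4})$ [3, 9, 11], which is optimal in high dimension [18]. Reusing curvature information gives $O(m+m^{1/3}\epsilon^{-3/2})$, with logarithmic factors in [1] and without them in [12]. In learning problems the dimension is large, but the eigenvalues of the Hessian often decay. Under a Schatten $q$-norm bound, Liu and Fang [10] obtain $\widetilde O(\epsilon^{-3/2-q/(4q+2)})$ with a randomized method.

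For composite problems, higher smoothness alone does not help. The recent paper [19] shows that deterministic first-order methods still need $\Omega(\epsilon^{-2})$ objective evaluations. Lazy Hessian updates give the dimension-dependent bound $O(m+m^{1/2}\epsilon^{-3/2})$ [5, 6]. Spectral preconditioning [7] exploits eigenvalue decay, but it requires leading eigenpairs at every iteration.

We propose two adaptive multi-step secant methods: an inertial gradient method (AMSIG) and a proximal gradient method (AMSPG). They replace the scalar curvature estimate of [17] by a low-rank matrix learned from rejected line-search trials. Under a Lipschitz Hessian and a Schatten $q$-norm bound, we prove the following oracle bounds.

| Problem | Earlier bound | This paper | Exponent for $q=1$ |
|---|---|---|---|
| Smooth | $\widetilde O(\epsilon^{-\frac32-\frac q{4q+2}})$ [10] | $O(\epsilon^{-\frac32-\frac q{4q+6}})$ | $5/3\to 8/5$ |
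| Composite | $O(\epsilon^{-2})$ [17] | $\Theta(\epsilon^{-\frac32-\frac q{2q+4}})$ | $2\to5/3$ |

The main result is the composite bound together with its deterministic lower bound. The gain is in evaluations of $f$ and $\nabla f$. The number of proximal evaluations remains $O(\epsilon^{-2})$.

Several ingredients come from earlier work. Balancing curvature reuse against Hessian drift is the idea of [1, 5, 12]. Combined with randomized low-rank approximation, that idea already suggests our upper exponents up to logarithmic factors. Learning curvature from rejected trials appears in [8], and our determinant estimate adapts a Krylov argument [14]. The inertial loop combines momentum [16], undamped motion with averaging [11], and a relative-error test as in [13]. What we add is a deterministic scheme that finds the right balance automatically, and a matching hard instance whose Hessian has low rank everywhere.

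Section 2 fixes notation. Sections 3 and 4 analyze the two methods, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial$ for the limiting subdifferential. Put $\Delta=F(x^0)-\inf F$. A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$.

For convex $h$, the measure used in [17] is the norm of

$$G_\gamma(x)=\gamma^{-1}\big(x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x))\big).$$

If $\xi\in\partial h(x)$, then $x=\operatorname{prox}_{\gamma h}(x+\gamma\xi)$. Nonexpansiveness therefore gives

$$\|G_\gamma(x)\|\le\operatorname{dist}(0,\partial F(x))\qquad\text{for all }\gamma>0.\tag{2}$$

Moreover, $\|G_\gamma(x)\|$ is nonincreasing in $\gamma$ [2, Theorem 10.9]. We prove upper bounds for the right side of (2) and the lower bound for the left side.

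**Assumption 2.1** *The function $f$ is twice differentiable, and $\nabla^2f$ is $M$-Lipschitz in operator norm for some $M>0$.*

**Definition 2.1** Let $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ be the singular values of $\nabla^2f(x)$. The *effective rank* at level $\delta>0$ is

$$r(\delta)=\min\Big\{m,\ \sup_x\sum_{i:\,\lambda_i(x)>\delta}\log_2\frac{\lambda_i(x)}\delta\Big\}.$$

The function $r$ is nonincreasing, and $r(L)=0$ if $\nabla f$ is $L$-Lipschitz. Our main example of decay is the Schatten bound

$$\sum_i\lambda_i(x)^q\le\Lambda^q\qquad\text{for all }x.\tag{3}$$

Since $\log_2u\le u$, it implies $r(\delta)\le q^{-1}(\Lambda/\delta)^q$.

For instance, let $f(x)=\frac1n\sum_i\ell_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$, $|\ell_i''|\le\Lambda$ and $|\ell_i'''|\le M$. Then Assumption 2.1 and (3) hold with $q=1$, whatever the values of $m$ and $n$. This covers the logistic loss and the nonconvex sigmoid loss.

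## 3 AMSIG and Convergence Analysis

In this section $h=0$, $f$ is bounded below, and Assumption 2.1 holds. We first describe the curvature estimator shared by both methods.

**Definition 3.1** A *memory* at $\bar x$ consists of a symmetric matrix $B$ and an orthogonal projector $Q$. Initially $B=0$ and $Q=I$. *Inserting* a vector $s$ with scale $\eta>0$ is the following operation. If $Qs=0$, change nothing and return $c=0$. Otherwise, if this is the $j$th nontrivial insertion, compute

$$v=\frac{Qs}{\|Qs\|},\qquad u=\frac{2j}{\eta}\Big(\nabla f\Big(\bar x+\frac{\eta}{2j}v\Big)-\nabla f(\bar x)\Big),\qquad c=Qu.$$

Then return $c$ and update

$$B\leftarrow B+vc^\top+cv^\top-\langle v,c\rangle vv^\top,\qquad Q\leftarrow Q-vv^\top.\tag{4}$$

An insertion costs at most one oracle call. Once $s$ has been inserted, $Qs=0$, and later insertions do not change $Bs$.

After a failed trial, our methods call $\mathrm{Learn}(s,\eta,\sigma)$, which acts on the *main memory* as follows.

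1. Insert $s$, and then insert the returned vector $c$, both with scale $\eta$.
2. Label the call *informative* if $\|c\|>\sigma$, and *stale* otherwise.
3. If this memory now has more stale calls than informative calls, replace it by a new memory at the current iterate.

The lifetime of a main memory is called an *epoch*.

AMSIG also opens a *local memory* at each iterate $x^k$, with a fixed scale $t$. Denote its matrix by $\widetilde H$ and the span of its inserted vectors by $W$. Define

$$\varphi(s)=\langle\nabla f(x^k),s\rangle+\tfrac12\langle\widetilde Hs,s\rangle,\qquad \psi(s)=\varphi(s)+Mt\|s\|^2.$$

Before evaluating $\nabla\psi(s)$, we insert $s$ into the local memory. All evaluations in one outer iteration therefore agree with the quadratic defined by the final $\widetilde H$.

**Algorithm 1 (AMSIG)**

Given $x^0$, $\epsilon$ and $M$, set $t=\sqrt{\epsilon/(5M)}$ and $a=A=(Mt)^{-1/2}$. Open the main memory, with matrix $B$, at $x^0$. For $k=0,1,\dots$, perform the following steps.

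1. Open a local memory at $x^k$ and set $s=p=0$.
2. Repeat the following trial, of *weight* $a$, until the accepted values of $\alpha$ sum to at least $A$.
   - Set $\alpha=a/3$ and $\sigma=a^{-2}$. Choose $\zeta\in[9\sigma,10\sigma]$ such that $B+\zeta I$ is invertible.
   - Compute $y=s+\alpha p$, $\ d=-(B+\zeta I)^{-1}\nabla\psi(y)$ and $g=\nabla\psi(y+d)$.
   - If $\|g+9\sigma d\|\le9\sigma\|d\|$, accept: set $s\leftarrow y+d$, $\ p\leftarrow p-\alpha g$ and $a\leftarrow\min\{2a,A\}$.
   - Otherwise the trial fails: call $\mathrm{Learn}(d,t,\sigma)$ and set $a\leftarrow a/2$.
3. Let $s^*$ minimize $\varphi$ over $\{s\in W:\|s\|\le t\}$. If $\varphi(s^*)\le-Mt^3$, set $x^{k+1}=x^k+s^*$. Otherwise return $x^k+\bar s$, where $\bar s$ is the $\alpha$-weighted mean of the accepted points $y+d$.

Step 3 is a standard trust-region subproblem and uses no oracle call. We begin the analysis with the accuracy of a memory.

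**Lemma 3.1** *Consider a memory at $\bar x$, and let $H=\nabla^2f(\bar x)$.*

*(i) If all scales are at most $\eta$, then $\|B-(H-QHQ)\|\le M\eta$.*

*(ii) In that case, if inserting $s$ returns $c$, the matrix $B$ before the insertion satisfies*

$$\|(H-B)s\|\le(\|c\|+2M\eta)\|s\|.$$

*(iii) In one epoch, at most $r(\delta)$ calls of* Learn *satisfy both $M\eta\le\delta$ and $\|c\|\ge4\delta$.*

*Proof* The error $e_j=u_j-Hv_j$ of the $j$th nontrivial insertion has norm at most $M\eta/(4j)$. Hence $(\sum_j\|e_j\|^2)^{1/2}\le M\eta/3$.

If $e_j=0$, the increment of $B$ in (4) equals the decrease of $QHQ$. Summing the increments in the general case gives

$$B-(H-QHQ)=VE^\top+EV^\top.$$

Here $V$ has the orthonormal columns $v_j$, and $E$ has the columns $(I-\frac12v_jv_j^\top)Q_{j-1}e_j$, where $Q_{j-1}$ is the projector before insertion $j$. Since $\|E\|_F\le M\eta/3$, part (i) follows.

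Part (ii) follows from (i), because either $Qs=0$, or $QHQs=\|Qs\|\,QHv$ and $\|QHv-c\|\le M\eta$.

For (iii), list these calls as $1,\dots,n$. Let $v_i,u_i,c_i$ now refer to the first insertion of call $i$, and put $w_i=c_i/\|c_i\|$. After call $j$, the projector annihilates $v_j$, $c_j$ and $u_j$. Thus $\{v_i\}$ and $\{w_i\}$ are orthonormal families, so $n\le m$. Also, $\langle w_i,u_j\rangle=0$ for $i>j$.

The matrix $(\langle w_i,u_j\rangle)$ is therefore triangular, with diagonal entries $\|c_i\|\ge4\delta$. It differs from $(\langle w_i,Hv_j\rangle)$ by at most $\delta$ in norm, so its $i$th singular value is at most $\lambda_i(\bar x)+\delta$. Taking determinants, we obtain

$$(4\delta)^n\le\prod_{i\le n}(\lambda_i(\bar x)+\delta)\le(2\delta)^n\prod_{i}\max\{1,\lambda_i(\bar x)/\delta\}.$$

Taking logarithms gives $n\le r(\delta)$. □

The next lemma shows that the restart rule adapts to the effective rank.

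**Lemma 3.2** *Consider a finite initial sequence of trials whose positive weights sum to $T$. Suppose that each failed trial of weight $a$ calls* Learn *with $\sigma=a^{-\nu}$, where $\nu\in\{1,2\}$ is fixed. Let $\delta,\kappa>0$ satisfy:*

*(a) $M\eta\le\delta$ in every call with $\sigma\ge4\delta$;*

*(b) $\sigma\le\kappa R$ in every stale call, where $R$ is the total weight of the trials in its epoch.*

*Then the number of failed trials is at most*

$$2r(\delta)+2T\Big[(4\delta)^{1/\nu}+\big(\kappa(1+r(\delta))\big)^{1/(\nu+1)}\Big].$$

*Proof* Write $r=r(\delta)$. Let an epoch of weight $R$ have $n_I$ informative calls and $n_S$ stale calls.

By (a) and Lemma 3.1(iii), at most $r$ informative calls have $\sigma\ge4\delta$. Each of the others has weight at least $(4\delta)^{-1/\nu}$. By (b), each stale call has weight at least $(\kappa R)^{-1/\nu}$. Hence

$$n_I\le r+R(4\delta)^{1/\nu},\qquad n_S\le R(\kappa R)^{1/\nu}.$$

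In a completed epoch, $n_S=n_I+1$. Bounding a minimum by a weighted geometric mean gives

$$\begin{aligned}n_S&\le R(4\delta)^{1/\nu}+\min\{1+r,\ R(\kappa R)^{1/\nu}\}\\&\le R(4\delta)^{1/\nu}+R\big(\kappa(1+r)\big)^{1/(\nu+1)}.\end{aligned}$$

Such an epoch has at most $2n_S$ failures. The unfinished epoch has at most $2n_I$. Summing over epochs proves the claim. □

**Lemma 3.3** *Step 3 of Algorithm 1 either decreases $f$ by at least $Mt^3/3$ or returns an $\epsilon$-stationary point.*

*Proof* For $s\in W$ with $\|s\|\le t$, Lemma 3.1(i) and Taylor's formula give

$$f(x^k+s)-f(x^k)\le\varphi(s)+\tfrac23Mt^3,\qquad \|\nabla f(x^k+s)-\nabla\varphi(s)\|\le\tfrac32Mt^2.\tag{5}$$

This settles the case $\varphi(s^*)\le-Mt^3$.

Otherwise $\psi>0=\psi(0)$ on the sphere of radius $t$ in $W$. The quadratic $\psi|_W$ then has a local minimizer inside the ball, so it is convex. It follows that $\min_W\psi>-Mt^3$, and that every $s\in W$ with $\psi(s)\le0$ has norm at most $t$.

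Since $9\sigma=\alpha^{-2}$, the acceptance test says that $\langle g,d\rangle\le-\alpha^2\|g\|^2/2$. By convexity, an accepted trial satisfies

$$\psi(y+d)-\psi(s)\le\langle g,\alpha p+d\rangle\le\tfrac12\|p\|^2-\tfrac12\|p-\alpha g\|^2.$$

Thus $\psi(s)+\frac12\|p\|^2\le0$ throughout Step 2. Consequently $\|\bar s\|\le t$ and $\|p\|^2\le2Mt^3$.

Because $\nabla\psi$ is affine, $\nabla\psi(\bar s)=-p/\sum\alpha$, where $p$ is the final momentum and the sum runs over accepted trials. Its norm is at most $\sqrt2Mt^2$. Now (5) yields

$$\|\nabla f(x^k+\bar s)\|\le(\sqrt2+2+\tfrac32)Mt^2\le\epsilon.\qquad\square$$

**Theorem 3.1** *For every $\delta>0$, Algorithm 1 returns an $\epsilon$-stationary point after*

$$O\!\left(\Big(1+\frac{\sqrt M\Delta}{\epsilon^{3/2}}\Big)\Big(\frac{\sqrt\delta}{(M\epsilon)^{1/4}}+(1+r(\delta))^{1/3}\Big)+r(\delta)\right)$$

*oracle calls. The implied constant is absolute.*

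*Proof* We may assume that $\delta\ge Mt$, since $r$ is nonincreasing. Consider any finite initial sequence of trials. By Lemma 3.3, it involves $P\le1+3\Delta/(Mt^3)$ outer iterations.

In each outer iteration, the accepted weights sum to at most $4A$. An acceptance increases $a$ by at most $a$, and a failure decreases it by $a/2$. The failed weights therefore sum to at most $2A+8AP$, and $T\le14AP$.

Condition (a) of Lemma 3.2 holds because $\eta=t$. To check (b), consider a stale call, and let $\bar x$ be the base point of the main memory. We have

$$g+9\sigma d=(\widetilde H-B)d+(2Mt+9\sigma-\zeta)d.$$

Apply Lemma 3.1(i) to the local memory and Lemma 3.1(ii) to the main memory. Since the trial failed,

$$9\sigma<2\sigma+5Mt+M\|x^k-\bar x\|.$$

Suppose that $j$ outer steps have been taken in this epoch. At least $j-1$ complete inner loops lie within it, so $\|x^k-\bar x\|\le jt\le t(1+R/A)$. Also $\sigma\ge Mt$, because $a\le A$. Hence $\sigma\le(Mt)^{3/2}R$.

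Lemma 3.2, with $\nu=2$ and $\kappa=(Mt)^{3/2}$, bounds the number of failures by

$$2r(\delta)+28P\Big[2\sqrt{\delta/(Mt)}+(1+r(\delta))^{1/3}\Big].$$

At most $4P$ accepted trials have $a=A$. Every other accepted trial doubles $a$, so there are no more of these than failures. Each trial uses at most four oracle calls, and each outer iteration uses one more. This proves termination and the bound. □

**Corollary 3.1** *If (3) holds and $\Delta>0$, then for all sufficiently small $\epsilon$ the number of oracle calls is*

$$O_q\!\left(\frac{\sqrt M\Delta}{\epsilon^{3/2}}\Big(\frac{\Lambda}{\sqrt{M\epsilon}}\Big)^{q/(2q+3)}\right).$$

*Proof* Choose $\delta$ such that $\sqrt\delta\,(M\epsilon)^{-1/4}=(\Lambda/\delta)^{q/3}$. □

The choices $\delta=L$ and $\delta\to0$ in Theorem 3.1 recover the known orders $\epsilon^{-7/4}$ and $m+m^{1/3}\epsilon^{-3/2}$.

## 4 AMSPG and Convergence Analysis

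We now turn to the composite problem.

**Assumption 4.1** *The gradient $\nabla f$ is $L$-Lipschitz, and $F$ is bounded below. The function $h$ is proper and lower semicontinuous, and $h+\frac\mu2\|\cdot\|^2$ is convex for a known $\mu\ge0$.*

The convex case $\mu=0$ is the one analyzed in [17]. Allowing $\mu>0$ covers the SCAD penalty without moving a quadratic term into $f$.

Given $x\in\operatorname{dom}h$, a symmetric matrix $B$ and a radius $t>0$, the procedure $\mathrm{Step}(x,B,t)$ sets $\gamma=(\|B\|+2\mu+\epsilon/t)^{-1}$ and $y_0=x$. It then iterates

$$y_{i+1}=\operatorname{prox}_{\gamma h}\big(y_i-\gamma\nabla f(x)-\gamma B(y_i-x)\big),\qquad d_i=y_{i+1}-y_i.$$

These iterations use no new gradient. They provide the subgradients

$$\xi_i=-d_i/\gamma-\nabla f(x)-B(y_i-x)\in\partial h(y_{i+1}).$$

The procedure ends at the first index $i$ for which one of the following rules applies.

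- **(S1)** If $\|d_i\|\le\gamma\epsilon/4$, put $y=y_{i+1}$. If $\|\nabla f(y)+\xi_i\|\le\epsilon$, the whole algorithm stops and returns $y$. Otherwise the procedure fails.
- **(S2)** If (S1) does not apply and $\sum_{j\le i}\|d_j\|\ge t/2$, let $y$ be the point at arc length $t/2$ on the polygon $y_0,\dots,y_{i+1}$. The procedure succeeds if $F(y)\le F(x)-\epsilon t/32$, and fails otherwise.

**Algorithm 2 (AMSPG)**

Given $x^0\in\operatorname{dom}h$, $\epsilon>0$ and $t_0>0$, open the main memory, with matrix $B$, at $x^0$. For $k=0,1,\dots$, perform the following steps.

1. Run $\mathrm{Step}(x^k,0,t_k)$. If it fails, run $\mathrm{Step}(x^k,B,t_k)$. Let $y$ be the last point produced.
2. If either run succeeds, set $x^{k+1}=y$ and $t_{k+1}=2t_k$.
3. Otherwise the iteration fails. Call $\mathrm{Learn}\big(y-x^k,\ \min\{t_k,t_0\},\ \epsilon/(32t_k)\big)$, and set $x^{k+1}=x^k$ and $t_{k+1}=t_k/2$.

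The algorithm uses none of $L$, $M$, $\Lambda$ and $q$. We first show that a failure certifies an error in the curvature model.

**Lemma 4.1** *The procedure $\mathrm{Step}(x,B,t)$ uses one oracle call and at most $3+2t(\|B\|+2\mu)/\epsilon$ proximal evaluations. The displacement $s=y-x$ satisfies $\|s\|\le t$. If the procedure fails, then*

$$\max_{0\le\theta\le1}\|\nabla f(x+\theta s)-\nabla f(x)-\theta Bs\|>\epsilon/16.\tag{6}$$

*Proof* The steps before the last are each longer than $\gamma\epsilon/4$, and their total length is less than $t/2$. This gives the count. The bound on $\|s\|$ follows from $\gamma\epsilon\le t$.

Under (S1),

$$\|\nabla f(x)+Bs+\xi_i\|=\|(B-I/\gamma)d_i\|\le\epsilon/2.$$

A failure therefore implies (6), with $\theta=1$.

Under (S2), consider the model

$$\Phi(z)=\langle\nabla f(x),z-x\rangle+\tfrac12\langle B(z-x),z-x\rangle+h(z)-h(x).$$

For $\theta\in[0,1]$, weak convexity gives $h(y_j+\theta d_j)-h(y_j)\le\theta(\langle\xi_j,d_j\rangle+\mu\|d_j\|^2)$. Hence

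$$\Phi(y_j+\theta d_j)-\Phi(y_j)\le-\theta\Big(\frac1\gamma-\mu-\frac{\|B\|}2\Big)\|d_j\|^2\le-\frac{\theta\|d_j\|^2}{2\gamma}\le-\frac\epsilon8\,\theta\|d_j\|.$$

Summing along the polygon gives $\Phi(y)\le-\epsilon t/16$. A failure then implies

$$\frac{\epsilon t}{32}<F(y)-F(x)-\Phi(y)=\int_0^1\langle\nabla f(x+\theta s)-\nabla f(x)-\theta Bs,\ s\rangle\,d\theta.$$

Since $\|s\|\le t/2$ in this case, (6) follows. □

**Theorem 4.1** *Suppose that Assumption 4.1 holds. Put $\bar\Delta=\Delta+\epsilon t_0$ and $K_0=1+\log_2(\bar\Delta/(\epsilon t_0))$. Then Algorithm 2 returns an $\epsilon$-stationary point after $O(L\bar\Delta\epsilon^{-2}+K_0)$ oracle calls.*

*If Assumption 2.1 also holds, then for every $\delta>0$ the number of oracle calls is*

$$O\!\left(\frac{\delta\bar\Delta}{\epsilon^2}+\frac{\sqrt{M(1+r(\delta))}\,\bar\Delta}{\epsilon^{3/2}}+r(\delta)+K_0\right),\tag{7}$$

*and the number of proximal evaluations is $O((L+\mu+Mt_0)\bar\Delta\epsilon^{-2}+K_0)$. All implied constants are absolute.*

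*Proof* Suppose that iteration $K$ is reached. The radii of the earlier successful iterations sum to at most $32\Delta/\epsilon$. Telescoping the radius updates gives

$$t_K+\tfrac12\sum_{k<K,\ \text{failed}}t_k=t_0+\sum_{k<K,\ \text{successful}}t_k.$$

Therefore

$$\sum_{k\le K}t_k\le96\bar\Delta/\epsilon.\tag{8}$$

The number of successes equals the number of failures plus $\log_2(t_K/t_0)$, and this logarithm is at most $K_0+6$. Each iteration uses at most four oracle calls. It thus suffices to count failures.

In a failed iteration, (6) holds with $B=0$, so $t_k>\epsilon/(16L)$. Together with (8), this proves termination and the first bound. The returned point is $\epsilon$-stationary by (S1).

For (7), we may assume that $\delta\ge\sqrt{M\epsilon}$. Regard iteration $k$ as a trial of weight $32t_k/\epsilon$. Then $\nu=1$ in Lemma 3.2, and $T=O(\bar\Delta/\epsilon^2)$. If $\sigma\ge4\delta$, then $Mt_k\le M\epsilon/(128\delta)\le\delta$. This is condition (a).

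Now consider a stale call in an epoch of weight $R$. The radii in that epoch sum to $\bar R=\epsilon R/32$. All its scales are at most $\bar R$, and the segment $[x^k,y]$ lies within distance $\bar R$ of the base point of the memory. By (6), Assumption 2.1 and Lemma 3.1(ii),

$$\frac\epsilon{16}<M\bar Rt_k+(\sigma+2M\bar R)t_k=\frac\epsilon{32}+3M\bar Rt_k.$$

Hence $\sigma<3M\bar R\le M\epsilon R$. This is condition (b) with $\kappa=M\epsilon$, and Lemma 3.2 gives (7).

Finally, Lemma 3.1(i) gives $\|B\|\le2L+Mt_0$. The proximal count follows from Lemma 4.1, (8) and the first bound. □

**Corollary 4.1** *Suppose that Assumptions 2.1 and 4.1 and condition (3) hold, and that $\Delta>0$. For all sufficiently small $\epsilon$, the number of oracle calls is*

$$O_q\!\left(\Gamma\,\frac{\sqrt M\Delta}{\epsilon^{3/2}}\right),\qquad \Gamma:=\Big(\frac{\Lambda}{\sqrt{M\epsilon}}\Big)^{q/(q+2)}.\tag{9}$$

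*Proof* Take $\delta=\Gamma\sqrt{M\epsilon}$ in (7). Then $(\Lambda/\delta)^q=\Gamma^2$, so $r(\delta)\le\Gamma^2/q$. The last two terms of (7) are of lower order. □

## 5 Lower Bound and Optimality Analysis

We now show that (9) is optimal. We use the resisting oracle and zero-chain technique of [4, 15], with a feasible set fixed in advance as in [19]. The new difficulty is that the chain must be much longer than the rank of its Hessian. We resolve it by switching short chains on and off recursively.

**Lemma 5.1** *For each integer $J\ge1$ there is $C\ge1$ with the following property. Let $k\ge2$ and $k\le N\le k^{J+1}$ be integers. There exist $n\ge N$, a box $\mathcal B=\prod_{l=1}^n[0,b_l]$ with all $b_l\ge1/k$, and $g\in C^\infty(\mathbb R^n)$ such that:*

*(i) the derivatives of $g$ of orders one to three have norm at most $C$, and near each point $g$ depends on at most $(J+1)k$ variables;*

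*(ii) for every $i\ge1$, if $z_l=0$ for all $l\ge i$, then $\partial_lg(z)=0$ for all $l>i$;*

*(iii) $0\le g\le CN/k^2$ on $\mathcal B$;*

*(iv) if $z\in\mathcal B$ and $z_n<b_n/2$, then some $l$ satisfies $z_l<b_l/2$ and $\partial_lg(z)\ge1/(Ck)$.*

*Proof* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

$$\beta(u)=1-\chi(8u-1),\qquad \alpha(u)=\chi(8u-3).$$

Fix also a smooth compactly supported function $\omega$ with $\omega(u)=u$ on $[0,1]$.

We construct functions $g_j$ of at least $k^{j+1}$ variables, together with their boxes. With $\rho=k^j$ and constants $C_j$ independent of $k$, they have these properties:

- $|g_j|\le C_j\rho$, the derivatives of orders one to three are bounded by $C_j$, and locally $g_j$ depends on at most $(j+1)k$ variables.
- The last side of the box has length $\rho/k$, and $0\le g_j\le C_j\rho/k$ on the box.
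- Property (ii) holds, and (iv) holds with the lower bound $2^{-j-1}/k$.

*Base case.* On $\mathbb R^k$, with the box $[0,1/k]^k$, take

$$g_0(z)=\chi(\|z\|^2-1)\Big(\frac{z_1}k+\sum_{l=2}^kz_{l-1}z_l\Big).$$

The cutoff equals one near the box. The bounds and (ii) follow directly. For (iv), choose the first $l$ with $z_l<1/(2k)$.

*Recursive step.* Let $1\le p\le k$. Order the new variables as $(z^1,t_1,\dots,z^p,t_p)$, where each $z^i$ is a copy of the variables of $g_j$. The new box consists of the old boxes and the intervals $t_i\in[0,\rho]$. Let $\hat z^i$ be the last coordinate of $z^i$, and put $\tau_i=t_i/\rho$ and $K=C_j+1$. Define

$$T_i=g_j(z^i)+\rho\,\omega(\hat z^i/\rho)\,\omega(\tau_i),\qquad w_i=(1-\beta(\tau_i))\,\chi\Big(\sum_{l<i}\alpha(\tau_l)\Big),$$

$$g^+=\sum_{i=1}^p\Big[\frac\rho k\,\beta(\tau_i)\big(K+\omega(\tau_i)\big)+w_iT_i\Big].$$

On the support of $w_i$ we have $\tau_i\le1/4$, and $\tau_l\ge3/8$ for all $l<i$. These closed supports are pairwise disjoint. Near any point, $g^+$ therefore involves only $t_1,\dots,t_p$ and one block $z^i$. It thus depends on at most $(j+2)k$ variables there.

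*Bounds.* Since $\alpha\ge0$, we have $(\alpha')^2\le2\|\alpha''\|_\infty\alpha$. So the $\tau$-gradient of $\sum_{l<i}\alpha(\tau_l)$ is bounded by an absolute constant wherever this sum is at most one. Its second and third derivatives are diagonal and bounded. Consequently, for $s\le3$, the derivative of $w_i$ of order $s$ in the variables $t_l$ is $O(\rho^{-s})$.

Moreover, $T_i=O(\rho)$, and its first three derivatives are $O(1)$. Leibniz's rule gives the same bounds for $w_iT_i$. The remaining part of $g^+$ is separable and satisfies these bounds as well. On the box, $0\le T_i\le K\rho/k$, and hence

$$0\le g^+\le(2K+1)p\rho/k.\tag{10}$$

*Property (ii).* Suppose that all variables vanish from some position onward, and consider a strictly later variable. There are three cases.

- The variable is $t_i$. Then $\hat z^i=\tau_i=0$. The functions $\alpha$ and $\beta$ are constant near zero and $\omega(0)=0$, so the partial derivative vanishes.
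- The variable belongs to $z^i$, and the given position precedes this block. Then $\tau_{i-1}=0$, so $w_i=0$.
- The variable and the given position both belong to $z^i$. Then the claim follows from (ii) for $g_j$ and from $\omega(\tau_i)=0$.

*Property (iv).* Take a point of the box with $\tau_p<1/2$, and let $i$ be the first index with $\tau_i<1/2$. Then $w_i=1-\beta(\tau_i)$. The later weights are nondecreasing in $\tau_i$, and $0\le T_l\le K\rho/k$ for all $l$. Dropping nonnegative terms gives

$$\frac{\partial g^+}{\partial t_i}\ge\frac{\beta(\tau_i)}k+(1-\beta(\tau_i))\frac{\hat z^i}\rho.$$

This is at least $1/(2k)$ if $\beta(\tau_i)\ge1/2$ or $\hat z^i\ge\rho/(2k)$. Otherwise $w_i>1/2$, and (iv) for $g_j$ applies to $z^i$. It supplies a coordinate, below half its upper bound, in which the partial derivative of $g^+$ is at least $2^{-j-2}/k$.

Taking $p=k$ defines $g_{j+1}$ and completes the induction. Finally, choose $0\le j<J$ with $k^{j+1}\le N\le k^{j+2}$. Let $g=g^+$ with $p=\lceil N/k^{j+1}\rceil$. Then $n\ge N$, and (10) gives (iii). □

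Next we hide this chain inside a feasible set known to the algorithm.

**Lemma 5.2** *Let $J,C,k,N$ be as in Lemma 5.1, and let $\delta,\epsilon>0$. There is a product of simplices $X\ni0$, with indicator function $h$, for which the following holds. Consider any deterministic method that knows $X$, makes fewer than $N$ oracle calls at arbitrary points, and returns a point $x\in X$. Then some $f\in C^\infty$ satisfies*

$$\|\nabla^2f\|\le C\delta,\qquad \operatorname{rank}\nabla^2f\le(J+1)k,\qquad \operatorname{Lip}(\nabla^2f)\le\frac{\delta^2}{5k\epsilon},$$

$$f(0)-\min_Xf\le\frac{50C^3N\epsilon^2}\delta,\qquad \|G_\gamma(x)\|>\epsilon\quad\text{for all }0<\gamma\le1/\delta.$$

*Proof* It suffices to treat $\delta=1$ and $\epsilon=1/(5Ck)$. The general case follows on replacing $f$ by $\delta\ell^2f(\cdot/\ell)$ and $X$ by $\ell X$, where $\ell=5Ck\epsilon/\delta$.

For a large integer $D$, let

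$$X=\prod_{l=1}^n\{x_l\in\mathbb R^D:\ x_l\ge0,\ \|x_l\|_1\le b_l\}.$$

This set is bounded independently of $D$. Add dummy queries so that the method queries $x^1,\dots,x^{n-1}$ and returns $x^n$.

We take $f(x)=-g(U^\top x)$ and choose the orthonormal columns $u_i$ of $U$ during the run. When $x^i$ is presented, let

$$V_i=\operatorname{span}\{x^1,\dots,x^i,u_1,\dots,u_{i-1}\}.$$

Since $\dim V_i\le2n$, some coordinate vector $e_i$ of block $i$ has a projection onto $V_i$ of squared norm at most $2n/D$. Let $u_i$ be its normalized projection onto $V_i^\perp$. Then $\|u_i-e_i\|^2\le4n/D$.

By construction, $\langle u_l,x^i\rangle=0$ for $l\ge i$. By Lemma 5.1(ii), the oracle answer at $x^i$ depends only on $u_1,\dots,u_i$. The construction is therefore consistent. The three Hessian bounds follow from Lemma 5.1(i).

Let $E=(e_1,\dots,e_n)$ and $f^\circ(x)=-g(E^\top x)$. We have $\|U-E\|\le2n/\sqrt D$. Hence $f-f^\circ$ and its gradient tend to zero on $X$ as $D\to\infty$, uniformly over points and methods. Since $E^\top X=\mathcal B$, Lemma 5.1(iii) gives $f(0)-\min_Xf\le2CN/k^2$ for large $D$, as required.

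Put $x=x^n$ and $z=E^\top x$. Since $\langle u_n,x\rangle=0$, we have $z_n<b_n/2$ for large $D$. Choose $l$ by Lemma 5.1(iv), and let $\phi=\partial_lg(z)\ge1/(Ck)$. Block $l$ of $\nabla f^\circ(x)$ is $-\phi e_l$. Define

$$a=\frac1{2k},\qquad w=\frac{a}{b_l-z_l}\,(b_le_l-x_l).$$

Then $x_l+w$ belongs to the $l$th simplex, $\langle w,e_l\rangle=a$, and $\|w\|\le2a$.

Let $x_l-v$ be the projection of $x_l+\phi e_l$ onto that simplex. The projection inequality reads $\langle v+\phi e_l,\ v+w\rangle\le0$. It implies $\phi a\le\|v\|(2a+\phi)$, and so $\|v\|\ge1/(4Ck)$.

The vector $v$ is one block of the gradient mapping of $f^\circ$ with $\gamma=1$. Projection is nonexpansive, so the gradient mapping of $f$ satisfies $\|G_1(x)\|>1/(5Ck)$ for large $D$. Monotonicity in $\gamma$ completes the proof. □

**Theorem 5.1** *Fix $q,\Lambda,L,M,\Delta,\gamma>0$, and let $\Gamma$ be as in (9). There is $c_q>0$, depending only on $q$, such that the following holds for all sufficiently small $\epsilon$. Consider the problems, in any dimension, that satisfy Assumption 2.1, Assumption 4.1 with $\mu=0$, and (3), and whose initial gap is at most $\Delta$. Any deterministic method that returns $x\in\operatorname{dom}h$ with $\|G_\gamma(x)\|\le\epsilon$ on all these problems needs at least*

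$$c_q\,\Gamma\,\frac{\sqrt M\Delta}{\epsilon^{3/2}}$$

*oracle calls in the worst case, even with complete knowledge of $h$. By (2), the same holds for finding an $\epsilon$-stationary point.*

*Proof* Apply Lemma 5.2 with

$$J=\Big\lceil2+\frac3q\Big\rceil,\qquad k=\lfloor\Gamma^2\rfloor,\qquad \delta=\frac{\Gamma\sqrt{M\epsilon}}{C(J+1)^{1/q}},\qquad N=\Big\lfloor\frac{\delta\Delta}{50C^3\epsilon^2}\Big\rfloor.$$

As $\epsilon\to0$, we have $k\asymp\epsilon^{-q/(q+2)}$, $N\asymp\epsilon^{-(2q+3)/(q+2)}$ and $\delta\to0$. For small $\epsilon$, it follows that $2\le k\le N\le k^{J+1}$, $C\delta\le L$ and $\gamma\le1/\delta$. Furthermore,

$$\sum_i\lambda_i(x)^q\le(J+1)k(C\delta)^q\le\Gamma^{q+2}(M\epsilon)^{q/2}=\Lambda^q,\qquad \frac{\delta^2}{5k\epsilon}\le\frac{\Gamma^2M}{5k}\le M.$$

The initial gap at $x^0=0$ is at most $\Delta$. The hard instance thus belongs to the class, and at least $N$ calls are needed. □

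**Remark 5.1** Both additional assumptions are needed to lower the composite exponent. Taking $J=2$, $\delta\asymp1$ and $k\asymp\epsilon^{-1}$ in Lemma 5.2 recovers the $\Omega(\epsilon^{-2})$ barrier of [19] for Lipschitz Hessians without decay. If (3) holds but $M$ is unrestricted, take $k\asymp\epsilon^{-a}$, $\delta\asymp k^{-1/q}$ and $J$ large. This gives $\Omega(\epsilon^{-2+a/q})$ for arbitrarily small $a>0$.

## 6 Conclusion

Under a Lipschitz Hessian with bounded Schatten $q$-norm, the dimension-free deterministic oracle complexity of nonconvex composite optimization is $\Theta(\epsilon^{-2+1/(q+2)})$. AMSPG attains it, including the dependence on $\Lambda$, $M$ and $\Delta$, without knowing these quantities. For smooth problems, AMSIG achieves a strictly smaller exponent when $M$ is given. Constraints therefore make the problem harder for every $q>0$.

We have not proved that the smooth exponent is optimal, and our lower bound does not cover randomized methods. The analysis assumes exact arithmetic, and the methods have not been tested numerically.
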